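# Optimal Computation of Indirect Inference Estimators with a Non-Smooth Criterion Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** Frazier, Oka and Zhu (2019) attach derivatives to a discontinuous indirect inference criterion by a change of variables, and pass these derivatives to Newton's method. The criterion itself remains a step function. We ask how many runs of the simulator are needed to solve its first-order condition, and whether any other use of those runs would do better. With $n$ observations and a root-$n$ consistent start, $k$ Newton steps locate the solution with an error of order $n^{-1+2^{-k-1}}$, uniformly in $k$. No algorithm that works from simulated outcomes can improve this order, even if it knows the true parameter. Hence $\log_2\log n+O(1)$ runs are necessary and sufficient to reach accuracy $1/n$, the size of a single jump. For binary outcomes with continuous covariates, Newton's method is also optimal in the asymptotic constant, among all algorithms with the same start and the same number of runs.

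## 1 Introduction

Indirect inference (II) estimates a structural model by matching statistics of simulated data to those of observed data. The random numbers are drawn once, and the model is simulated again at each trial value of the parameter. The number of these simulator calls largely determines the cost of estimation.

When outcomes are discrete, the II criterion is a step function. Bruins, Duffy, Keane and Smith (2018) smooth it with a kernel. Frazier, Oka and Zhu (2019, hereafter FOZ) instead apply a change of variables (COV) around the current trial value. One call then delivers an entire smooth surrogate of the criterion, and FOZ use its first two derivatives in a Newton iteration.

This iteration is unusual. The surrogate is rebuilt at every step, its gradient jumps with the trial value, and that gradient typically has no exact zero. The iteration also discards higher derivatives and everything learned from earlier calls. The goal of this paper is to determine how fast it approaches a solution, and whether the discarded information has any value.

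We obtain three results. Put $s_k=n^{2^{-k-1}}$.

1. After $k$ calls, the Newton iterate is within $O_p(s_k/n)$ of the solution. The bound has no logarithmic factor and allows $k$ to grow with $n$.
2. No algorithm attains a smaller order with $k$ calls. This holds model by model, in any fixed dimension. With $\nu$ calls run in parallel, accuracy $1/n$ takes $\log_2\log n-\log_2\log(1+\nu)+O(1)$ rounds.
3. In binary response models with continuous covariates, no algorithm with the same start has an asymptotic mean squared error below that of the limit law of the Newton iterate.

For fixed $k$, the rate $s_k/n$ is known for location M-estimators with a discontinuous score (Jurečková and Malý, 1995). The mixed normal law at $k=1$ goes back to Kiefer (1967); see also Jurečková and Sen (1987). For multivariate non-smooth equations, Zhu (2019) and Forneron (2023) obtain geometric convergence to statistical accuracy, and Chen, Liu and Zhang (2022) analyse Newton-type iterations through uniform bounds with logarithmic factors. For instrumental quantile regression, Franguridi, Gafarov and Wüthrich (2021) obtain nearly $n^{-3/4}$ after a Newton step and nearly $n^{-1}$ for exact minimisers. These papers study particular procedures and do not bound the performance of all algorithms.

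The closest lower bound is that of Yao and Yao (1976), who show that searching a sorted table of $n$ uniform keys takes $\log_2\log n+O(1)$ probes. Interpolation search attains this order (see also Perl, Itai and Avni, 1978), and related bounds hold for selection in randomly ordered streams (Chakrabarti, Jayram and Pătraşcu, 2008). Those problems are scalar and monotone, so each probe brackets the answer. Here there is no bracketing, and a call made far from the solution can reveal jumps that pass close to it. To our knowledge, both optimality results below are new.

Section 2 describes the model and the competing algorithms. Section 3 gives the matching bounds, and Section 4 treats the constant. Section 5 works through a probit model and Section 6 concludes. Proofs are in the appendix.

## 2 Model, Examples and the Newton Iteration

We write $\|\cdot\|$ for the Euclidean or operator norm, $\top$ for transposition and $1[\cdot]$ for an indicator. The parameter space is $\Theta\subset\mathbb R^d$, the population solution $\theta^0$ is interior, and
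$$U_L=\{\theta:\|\theta-\theta^0\|\le L/\sqrt n\}.$$
The units $i=1,\dots,n$, each comprising observed data and random numbers, are iid. The dimension $d$ and the number $R$ of simulated replicates per unit are fixed. Note that $s_0=\sqrt n$ and $s_{k+1}=\sqrt{s_k}$.

### 2.1 Models and Examples

**Example 1 (Threshold Models).** In the basic model of FOZ, the observed covariates determine critical point functions
$$0=c_i^0<c_i^1(\theta)<\dots<c_i^{J+1}=1.$$
Given independent uniforms $u_i^r$, the simulated outcome $y_i^r(\theta)$ equals $\alpha_j$ when $c_i^j(\theta)<u_i^r\le c_i^{j+1}(\theta)$. At a trial value $\theta^*$, which we call the *anchor*, the COV gives a draw in the $j$-th interval the weight
$$w_i^r(\theta,\theta^*)=\frac{c_i^{j+1}(\theta)-c_i^j(\theta)}{c_i^{j+1}(\theta^*)-c_i^j(\theta^*)}.\qquad\square$$

**Example 2 (Panels with State Dependence).** Each unit is followed for $T$ periods, with $T$ fixed. The critical point functions may also depend on lagged simulated outcomes. The weight of a path is the product of the period weights, and the auxiliary moments are stacked over periods. $\square$

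Given an auxiliary moment function $m$, and an auxiliary estimate $\hat\beta$ and weight matrix $\Omega_n$ computed from the observed data, the surrogate criterion is
$$Q_n(\theta,\theta^*)=\|M_n(\theta,\theta^*)\|^2_{\Omega_n},\qquad M_n(\theta,\theta^*)=\frac1{nR}\sum_{i,r}m\big(y_i^r(\theta^*),z_i,\hat\beta\big)\,w_i^r(\theta,\theta^*).$$
Its population counterpart is $Q(\theta)=\|M(\theta)\|_\Omega^2$, where $M(\theta)=\mathbb E\,m(y_i^r(\theta),z_i,\beta^0)$. Since $w_i^r(\theta,\theta)=1$, the function $Q_n(\theta,\theta)$ is the ordinary discontinuous II criterion.

### 2.2 The Newton Iteration and Its Competitors

Let $G_n(\theta^*)$ and $H_n(\theta^*)$ be the gradient and Hessian of $\tfrac12Q_n(\cdot,\theta^*)$ at $\theta^*$. The iteration of FOZ is
$$\hat\theta_{k+1}=\hat\theta_k-H_n(\hat\theta_k)^{-1}G_n(\hat\theta_k).\tag{1}$$

An exact fixed point cannot be expected. Take $m=z(y-z^\top\beta)$ in an exactly identified model. Then $M_n(\theta,\theta)=n^{-1}\sum_iz_i\{\bar y_i(\theta)-y_i\}$, where $\bar y_i$ averages the replicates. If $z_i$ has a continuous component, then almost surely this vanishes only when $\bar y_i(\theta)=y_i$ for every $i$.

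One switching outcome moves $G_n$ by order $1/n$. We therefore call $\tilde\theta$ a *numerical root* if
$$\tilde\theta-\theta^0=O_p(n^{-1/2})\qquad\text{and}\qquad G_n(\tilde\theta)=O_p(n^{-1}).$$

A *call* at $\theta^*$ returns all simulated outcomes $y_i^r(\theta^*)$. It thus returns the whole function $Q_n(\cdot,\theta^*)$, with all its derivatives. Iteration (1) makes one call per step. Higher-order methods, repeated exact minimisation of the surrogate, finite differences, Nelder–Mead and pattern search are also sequences of calls.

Our first lower bound covers a larger class. Single out one uniform $u_i$ for each unit, and let $\zeta_i$ collect the unit's observed data and other random numbers. In Example 1 take $u_i=u_i^1$. In Example 2 take the last-period uniform of the first replicate.

**Definition.** A *$B$-algorithm* knows $\zeta_1,\dots,\zeta_n$ and the population distribution, including $\theta^0$, and may use an independent random seed. In each round it chooses at most $B$ numbers for each unit $i$, called *cuts*, and learns which of them lie below $u_i$. Its cuts, and its output $\theta_k$ after $k$ rounds, are arbitrary measurable functions of what it has learned.

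A call is a round with $B=J$. A batch of $\nu$ parallel calls is a round with $B=\nu J$.

## 3 The Number of Simulator Calls

### 3.1 Assumptions

**Assumption 1.** There are a nonsingular matrix $H$ and iid random functions $\psi_i:\mathcal N\to\mathbb R^d$, where $\mathcal N$ is a ball around $\theta^0$ and $\psi_i$ is determined by $(\zeta_i,u_i)$, such that:

(a) $\mathbb E\psi_i(\theta)=\theta-\theta^0+O(\|\theta-\theta^0\|^2)$, and $V=\operatorname{Var}\psi_i(\theta^0)$ is finite and positive definite.

(b) For all $t\in\mathcal N$ and $\delta>0$,
$$\mathbb E\sup_{\theta\in\mathcal N,\ \|\theta-t\|\le\delta}\|\psi_i(\theta)-\psi_i(t)\|^2\le C\delta.$$

(c) For every $L$, uniformly on $U_L$,
$$G_n(\theta)=\frac Hn\sum_i\psi_i(\theta)+O_p(n^{-1}),\qquad H_n(\theta)=H+O_p(n^{-1/4}).$$

**Assumption 2.** The uniform $u_i$ is independent of $\zeta_i$. With positive probability, $\zeta_i$ is such that
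$$\psi_i(\theta)=g_i(\theta)+v_i(\theta)\,1[u_i\le c_i(\theta)]$$
for $(\theta,u_i)$ near $(\theta^0,c_i(\theta^0))$. Here $g_i,v_i,c_i$ are determined by $\zeta_i$, the function $v_i$ is continuous, $c_i$ is continuously differentiable, $0<c_i(\theta^0)<1$, and $\partial_\theta c_i(\theta^0)^\top v_i(\theta^0)\ne0$.

Assumption 1(b) is the usual increment condition for moments built from indicators (Chen, Linton and Van Keilegom, 2003). Assumption 2 requires some jump that is not parallel to the surface on which it occurs. In correctly specified threshold models this is automatic.

**Proposition 1.** *In Example 1 or 2, let $m=z(y-z^\top\beta)$ with $z$ bounded and $\mathbb Ezz^\top$ nonsingular. Suppose that the critical point functions have four uniformly bounded continuous derivatives and gaps bounded away from zero. Let $\Omega_n$ be a twice continuously differentiable function of sample means of bounded observed variables. Let $\theta^0$ be a stationary point of $Q$ with nonsingular Hessian, and let $\sqrt n\,G_n(\theta^0)$ have nonsingular asymptotic variance.*

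*Then Assumption 1 holds. In Example 1 with $M(\theta^0)=0$, Assumption 2 also holds, and*
$$\psi_i(\theta)=g_i+\sum_{r=1}^R\sum_{j=1}^Jv_i^j\,1[u_i^r\le c_i^j(\theta)]\tag{2}$$
*for bounded functions $g_i,v_i^j$ of the observed data.*

### 3.2 Matching Upper and Lower Bounds

**Theorem 1.** *Suppose that Assumption 1 holds and $\hat\theta_0-\theta^0=O_p(n^{-1/2})$. Then a numerical root $\tilde\theta$ exists, any two differ by $O_p(1/n)$, and $\sqrt n(\tilde\theta-\theta^0)\to_dN(0,V)$. For every sequence $k=k_n\ge0$,*
$$\sup_{l\ge k}\|\hat\theta_l-\tilde\theta\|=O_p(s_k/n).$$
*In particular, from step $\lceil\log_2\log n\rceil$ onwards the iterates stay within $O_p(1/n)$ of $\tilde\theta$.*

Between two parameter values at distance $s/n$, about $s$ outcomes switch. The COV derivative predicts their mean effect, but not their fluctuation, which has order $\sqrt s$. Each step therefore replaces $s$ by $\sqrt s$. The next theorem shows that no algorithm can predict that fluctuation.

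**Theorem 2.** *Suppose that Assumptions 1 and 2 hold, and let $\tilde\theta$ be a numerical root. For every $\varepsilon>0$ there are $C$ and $n_0$ with the following property. If $n\ge n_0$, $B\ge1$, $k\ge0$ and $s_k\ge CB^2$, then every $B$-algorithm satisfies*
$$\Pr\Big(\|\theta_k-\tilde\theta\|\ge\frac{s_k}{CBn}\Big)\ge1-\varepsilon.$$

For fixed $B$, the two theorems match at every $k$ until the error reaches order $1/n$. Newton's method does not waste even one call.

**Corollary 1.** *In Example 1 or 2, suppose that Assumptions 1 and 2 hold and a root-$n$ consistent start is given. Allow $\nu_n$ parallel calls per round, where $1\le\nu_n\le\sqrt n$. Then*
$$\log_2\log n-\log_2\log(1+\nu_n)+O(1)$$
*rounds are necessary and sufficient to compute a numerical root.*

**Remark 1.** The proof of asymptotic normality in FOZ supposes that the estimator solves the first-order condition up to $o_p(n^{-1/2})$. Theorem 1 supplies such an estimator after one step. It does not require $M(\theta^0)=0$, so the numerical root is also root-$n$ normal around a pseudo-true value. By contrast, minimisers of misspecified non-smooth GMM criteria can converge at the cube-root rate (Hong and Li, 2023).

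**Remark 2.** Theorem 1 uses only Assumption 1, so it applies to other non-smooth estimating equations whose Jacobian can be estimated at rate $n^{-1/4}$. The logarithm disappears because the oscillation of the equation is bounded only at approximate roots. Lemma A.1 shows that these behave like fixed points of the parameter space chosen in advance.

## 4 Asymptotic Efficiency of the Newton Iteration

Theorem 2 leaves room for a better constant. An algorithm might combine all past calls, or displace one anchor to make a later one more informative. We rule this out for binary outcomes.

**Assumption 3.** In Example 1, $J=1$ and (2) holds with $v_i=v_i^1$ bounded. The set $\Theta$ is compact and convex, and $c_i=c_i^1$ has uniformly bounded first and second derivatives. For all $\theta\ne\theta'$ in $\Theta$ and $x>0$,
$$\Pr\big(|c_i(\theta)-c_i(\theta')|\le x\|\theta-\theta'\|\big)\le Cx.$$

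The last condition holds in probit and logit models whose non-constant regressors have a bounded joint density with bounded support. Put
$$a_i=\partial_\theta c_i(\theta^0),\qquad\Sigma(h)=R\,\mathbb E\big[\,|a_i^\top h|\,v_iv_i^\top\big].$$

Consider any algorithm that makes calls at $\theta_0,\dots,\theta_{k-1}\in\Theta$ and outputs $\theta_k$. Each $\theta_j$ may depend on the observed data, the population distribution, a random seed and all earlier calls. We impose no regularity on these choices. All algorithms share the first anchor $\theta_0=\hat\theta_0$, which does not use the $u_i^r$. Define the normalised error
$$X_k=n(\theta_k-\tilde\theta)/s_k.$$

**Theorem 3.** *Suppose that Assumptions 1 and 3 hold and $X_0\to_dZ_0$. Let $(Z_j)$ be the Markov chain with $Z_{j+1}\mid Z_j\sim N(0,\Sigma(Z_j))$, and fix $k\ge1$.*

*(a) Every algorithm satisfies, for all $\xi\in\mathbb R^d$,*
$$\limsup_{n\to\infty}\big|\mathbb Ee^{\mathrm i\xi^\top X_k}\big|\le\mathbb Ee^{\mathrm i\xi^\top Z_k}.$$
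*Consequently, for every matrix $A$ and every $0<p\le2$,*
$$\liminf_{n\to\infty}\mathbb E\|AX_k\|^p\ge\mathbb E\|AZ_k\|^p.$$

*(b) The Newton iteration (1) satisfies $X_k\to_dZ_k$.*

**Remark 3.** Part (a) also bounds the risk for any loss $\int(1-\cos\xi^\top x)\,\mu(d\xi)$ with $\mu$ a finite measure, such as $1-e^{-\|x\|^2}$. By part (b), the risk of the Newton iteration converges to that bound.

**Remark 4.** The reason no displacement of an anchor pays is a symmetry of $\exp\{-\tfrac12\xi^\top\Sigma(h)\xi\}$. It is a Gaussian characteristic function in $\xi$ and a Cauchy characteristic function in $h$. The inequality in part (a) therefore passes from each call to the next.

## 5 Illustrative Example: A Probit Model

Let $y_i=1[x_i\theta^0+\epsilon_i>0]$, where $\epsilon_i$ is standard normal and independent of the scalar $x_i$. Suppose that $x_i$ has a bounded density with bounded support, and use the auxiliary moment $x(y-x\beta)$. With $\Phi$ and $\phi$ the normal distribution function and density, and $\Delta=\mathbb E[x_i^2\phi(x_i\theta^0)]$,
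$$c_i(\theta)=\Phi(-x_i\theta),\qquad v_i=-\frac{x_i}{R\Delta},\qquad\Sigma(h)=\sigma^2|h|,\qquad\sigma^2=\frac{\mathbb E[|x_i|^3\phi(x_i\theta^0)]}{R\Delta^2}.$$

Thus $Z_k$ has the law of $k$ independent two-sided Brownian motions, each with variance parameter $\sigma^2$, composed and evaluated at $Z_0$. Such compositions are studied by Curien and Konstantopoulos (2014). For $N$ standard normal, Theorem 3 gives every algorithm the explicit bound
$$\liminf_{n\to\infty}\ n^{2-2^{-k}}\,\mathbb E(\theta_k-\tilde\theta)^2\ \ge\ \mathbb E|Z_0|^{2^{1-k}}\prod_{l=0}^{k-1}\mathbb E|\sigma N|^{2^{1-l}}.$$
The right side is the second moment of the Newton limit. At $n=10^6$, the scales $s_0,\dots,s_3$ are about $1000$, $32$, $5.6$ and $2.4$.

## 6 Discussion

The Newton iteration of FOZ uses only its latest call and only two derivatives. Nothing it discards can improve its order of accuracy, and under Assumption 3 nothing can improve the constant.

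The lower bounds concern algorithms that see the uniforms through simulated outcomes or comparisons. They do not cover procedures that read the uniforms or latent utilities directly, such as kernel smoothing or mixed integer programming. All results hold $d$ and $R$ fixed and assume independent units. Theorem 3 also holds $k$ fixed, and we have not extended it to dynamic models.

## References

Bruins, M., J. A. Duffy, M. P. Keane and A. A. Smith (2018). Generalized indirect inference for discrete choice models. *Journal of Econometrics* 205.

Chakrabarti, A., T. S. Jayram and M. Pătraşcu (2008). Tight lower bounds for selection in randomly ordered streams. *Proceedings of SODA*.

Chen, X., O. Linton and I. Van Keilegom (2003). Estimation of semiparametric models when the criterion function is not smooth. *Econometrica* 71.

Chen, X., W. Liu and Y. Zhang (2022). First-order Newton-type estimator for distributed estimation and inference. *Journal of the American Statistical Association* 117.

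Curien, N. and T. Konstantopoulos (2014). Iterating Brownian motions, ad libitum. *Journal of Theoretical Probability* 27.

Erdős, P. (1945). On a lemma of Littlewood and Offord. *Bulletin of the American Mathematical Society* 51.

Esseen, C.-G. (1968). On the concentration function of a sum of independent random variables. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete* 9.

Forneron, J.-J. (2023). Noisy, non-smooth, non-convex estimation of moment condition models. arXiv:2301.07196.

Franguridi, G., B. Gafarov and K. Wüthrich (2021). Conditional quantile estimators: a small sample theory. arXiv:2011.03073, April 2021 version.

Frazier, D. T., T. Oka and D. Zhu (2019). Indirect inference with a non-smooth criterion function. *Journal of Econometrics* 212. arXiv:1708.02365.

Hong, H. and J. Li (2023). Rate-adaptive bootstrap for possibly misspecified GMM. *Econometric Theory*.

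Jurečková, J. and M. Malý (1995). The asymptotics for studentized k-step M-estimators of location. *Sequential Analysis* 14.

Jurečková, J. and P. K. Sen (1987). A second-order asymptotic distributional representation of M-estimators with discontinuous score functions. *Annals of Probability* 15.

Kiefer, J. (1967). On Bahadur's representation of sample quantiles. *Annals of Mathematical Statistics* 38.

Perl, Y., A. Itai and H. Avni (1978). Interpolation search: a log log N search. *Communications of the ACM* 21.

van der Vaart, A. W. and J. A. Wellner (1996). *Weak Convergence and Empirical Processes*. Springer.

Yao, A. C. and F. F. Yao (1976). The complexity of searching an ordered random table. *Proceedings of FOCS*.

Zhu, Y. (2019). Learning non-smooth models: instrumental variable quantile regressions and related problems. arXiv:1805.06855.

## Appendix A. Proofs of Main Results

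Constants $c,C>0$ may change between occurrences, and suprema are taken to be measurable. Put
$$S(\theta)=\sum_i\psi_i(\theta),\qquad e(\theta,\theta')=S(\theta')-S(\theta)-n(\theta'-\theta),\qquad K_n=\lceil\log_2\log n\rceil.$$

Besides the inequalities of Bernstein and Chernoff, we use three standard facts.

- **Bracketing** (van der Vaart and Wellner, 1996, Theorem 2.14.2). For a class $\mathcal F$ with envelope $F$, the expected supremum of the normalised empirical process is at most $C\|F\|_2\int_0^1\{1+\log N_{[\,]}(\epsilon\|F\|_2,\mathcal F,L_2)\}^{1/2}d\epsilon$.
- **Concentration** (Esseen, 1968). A random vector $Y\in\mathbb R^d$ with characteristic function $f$ satisfies $\sup_y\Pr(\|Y-y\|\le1)\le C_{d,\tau}\int_{\|\xi\|\le\tau}|f(\xi)|\,d\xi$ for each $\tau>0$.
- **Sperner's theorem**, used as in Erdős (1945). An antichain in $\{0,1\}^N$ has uniform probability at most $N^{-1/2}$.

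**Proof of Proposition 1.** Let $Y_i(\theta)$ stack the observed variables whose means define $\hat\beta$ and $\Omega_n$, together with the averages over $r$ of the entries of
$$z_iy_i^r(\theta)\,\partial^\ell w_i^r\quad\text{and}\quad z_iz_i^\top\,\partial^\ell w_i^r,\qquad\ell=0,1,2.$$
Derivatives are taken in the first argument of $w_i^r$, at $(\theta,\theta)$. The function $Y_i$ is bounded. On a ball of radius $\delta$ it is uniformly Lipschitz unless some outcome switches, which has probability $O(\delta)$. So $Y_i$ satisfies the bound in Assumption 1(b).

Let $\mu=\mathbb EY_i$ and $\mu_0=\mu(\theta^0)$. Since $w_i^r$ is the likelihood ratio of the simulated outcome given the covariates, $\mu$ involves at most two derivatives of the outcome probabilities. It is therefore twice continuously differentiable. By bracketing, the sample mean satisfies $\bar Y(\theta)-\mu_0=O_p(n^{-1/2})$ uniformly on $U_L$.

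We have $G_n=F_1(\bar Y)$ and $H_n=F_2(\bar Y)$ for maps that are twice continuously differentiable near $\mu_0$, with $F_1(\mu)=\tfrac12\partial Q$ and $F_2(\mu)=\tfrac12\partial^2Q$. Taylor's theorem gives Assumption 1 with
$$H=\tfrac12\partial^2Q(\theta^0),\qquad\psi_i=H^{-1}\partial F_1(\mu_0)(Y_i-\mu_0).$$

If $M(\theta^0)=0$, only the last factor of $G_n=(\partial M_n)^\top\Omega_nM_n$ contributes to this linearisation. In Example 1 this gives (2), with
$$v_i^j=R^{-1}H^{-1}\partial M(\theta^0)^\top\Omega z_i(\alpha_{j-1}-\alpha_j).$$
Differentiating $\mathbb E\psi_i$ at $\theta^0$ yields
$$R\sum_j\mathbb E\big[v_i^j\,\partial_\theta c_i^j(\theta^0)^\top\big]=I_d.\tag{A.1}$$
The trace is nonzero, so Assumption 2 holds for some $j$. $\square$

Fix $L\ge1$. For $1\le s\le L\sqrt n$, define the oscillation at approximate roots,
$$\omega(s)=\sup\big\{\|e(\theta,\theta')\|:\ \theta\in U_L,\ \|S(\theta)\|\le s,\ n\|\theta'-\theta\|\le s\big\},$$
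with $\sup\emptyset=0$. This function is nondecreasing.

**Lemma A.1.** *Under Assumption 1 there is $C=C(L)$ such that, for large $n$ and all $s\in[1,L\sqrt n]$:*

*(a) the event $E_s$ that $\omega(s')\le s'/4$ for all $s'\in[s,L\sqrt n]$ has probability at least $1-C/\sqrt s$;*

*(b) $\Pr(\omega(s)>x)\le C\sqrt s/x$ for $0<x\le s$;*

*(c) on $E_s$, any $\theta,\theta'\in U_{L/2}$ with $\|S(\theta)\|,\|S(\theta')\|\le s$ satisfy $n\|\theta-\theta'\|\le3s$.*

*Moreover, (d) $\sup_{\theta\in U_L}\|e(\theta^0,\theta)\|=O_p(n^{1/4})$.*

*Proof.* Split the units into two halves. For $t\in U_L$ and $h=1,2$, let $o_h(t)$ be the supremum, over $n\|\theta-t\|\le2s$, of the norm of the contribution of half $h$ to $e(t,\theta)$.

Put $\delta=s/n$. By Assumption 1(b), the increments $\psi_i(\theta)-\psi_i(t)$ on this ball have an envelope with $L_2$ norm of order $\sqrt\delta$. Covering the ball by balls of radius $c\epsilon^2\delta$ gives, for each coordinate, $C\epsilon^{-2d}$ brackets of size $\epsilon\sqrt\delta$. By Assumption 1(a), the mean of each half's contribution is $O(1)$. Hence
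$$\mathbb Eo_h(t)\le C\sqrt s.\tag{A.2}$$
Taking $t=\theta^0$ and $s=L\sqrt n$ proves (d).

The variables $\psi_i(t)$ have a common square-integrable envelope, and their variances tend to $V$ as $t\to\theta^0$. Their characteristic functions are thus bounded in modulus by $e^{-c\|\xi\|^2}$ on a fixed ball, uniformly for $t$ near $\theta^0$. Apply Esseen's inequality to the other half, and cover a ball of radius $3s$ by unit balls. This gives
$$\Pr\big(\|S(t)\|\le3s\mid\text{half }h\big)\le C(s/\sqrt n)^d.\tag{A.3}$$

Take an $s/n$-net of $U_L$ with at most $C(\sqrt n/s)^d$ points, and suppose $x<\omega(s)\le s$. Choose $\theta,\theta'$ in the definition of $\omega(s)$ with $\|e(\theta,\theta')\|>x$, and a net point $t$ within $s/n$ of $\theta$. Since $\omega(s)\le s$, we have $\|S(t)\|\le3s$. Since $e(\theta,\theta')=e(t,\theta')-e(t,\theta)$, we have $o_h(t)>x/4$ for some $h$. In the union bound over $t$, the size of the net cancels against (A.3). Together with (A.2), this gives
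$$\Pr\big(x<\omega(s)\le s\big)\le C\sqrt s/x.\tag{A.4}$$

Let $t_m=2^{-m}L\sqrt n$, and consider the first $m$ with $\omega(t_m)>t_m/8$. By (A.2), it equals $0$ with probability at most $C/\sqrt{t_0}$. If it equals $m\ge1$, then $\omega(t_m)\le t_{m-1}/8\le t_m$, so (A.4) bounds the probability by $C/\sqrt{t_m}$. Summing over $t_m\ge s$ and using monotonicity proves (a). Part (b) follows from (a) and (A.4).

For (c), let $s'=n\|\theta-\theta'\|\le L\sqrt n$. If $s'>s$, then $s'\le2s+s'/4$. $\square$

**Lemma A.2.** *Under Assumption 1, let $\vartheta_0-\theta^0=O_p(n^{-1/2})$ and $\vartheta_{l+1}=T_n(\vartheta_l)$, where for every $L$*
$$\sup_{\theta\in U_L}\frac{\|n(T_n(\theta)-\theta)+S(\theta)\|}{\sqrt{1+\|S(\theta)\|}}=O_p(1).\tag{A.5}$$
*For each $\varepsilon>0$ there are $L,\Lambda$ such that, for large $n$ and each $k\le K_n$, with probability at least $1-\varepsilon$ all iterates lie in $U_L$ and*
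$$\|S(\vartheta_l)\|\le\Lambda4^{k-l}s_l\quad(l\le k),\qquad\|S(\vartheta_l)\|\le\Lambda s_k\quad(l\ge k).$$

*Proof.* By Lemma A.1(d) and (A.5), uniformly on each $U_L$,
$$T_n(\theta)=\theta^0-S(\theta^0)/n+O_p(n^{-3/4}).$$
We can therefore choose $L$, and then $A$, so that with probability at least $1-\varepsilon/2$ all iterates lie in $U_L$, $\|S(\vartheta_0)\|\le L\sqrt n/2$, and the supremum in (A.5) is at most $A$.

Take $\Lambda\ge\max(L,64A^2)$. Put $b_0=L\sqrt n/2$ and $b_l=\Lambda4^{k-l}s_l$ for $1\le l\le k$. Since $4^k\le4\log^2n$, for large $n$ we have $\Lambda\le b_k\le\dots\le b_0$. Also
$$\sqrt{b_l}/b_{l+1}\le4\cdot2^{-(k-l)}\Lambda^{-1/2}\qquad(l<k).$$
By Lemma A.1(a) and (b), outside an event of probability $C\Lambda^{-1/2}$,
$$\omega(2b_l)\le b_{l+1}/2\quad(l<k),\qquad\omega(2b_k)\le b_k/2.$$

If $\theta\in U_L$ and $\|S(\theta)\|\le b_l$, then $n\|T_n(\theta)-\theta\|\le2b_l$, and so
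$$\|S(T_n(\theta))\|\le\omega(2b_l)+2A\sqrt{b_l}.$$
The right side is at most $b_{l+1}$ if $l<k$, and at most $b_k$ if $l=k$. Induction, with $\Lambda$ large, completes the proof. $\square$

**Proof of Theorem 1.** For the Newton map, Assumption 1(c) gives
$$n(T_n(\theta)-\theta)=-S(\theta)+O_p(1)\big(1+n^{-1/4}\|S(\theta)\|\big)$$
uniformly on $U_L$. As $\sup_{U_L}\|S\|=O_p(\sqrt n)$, condition (A.5) holds. Since $s_{K_n}\le2$, Lemma A.2 shows that $\hat\theta_{K_n}$ is a numerical root.

Every numerical root has $S(\tilde\theta)=O_p(1)$. Lemma A.1(c) then gives uniqueness up to $O_p(1/n)$. With Lemma A.2 it also gives the stated rate for $1\le k\le K_n$. The case $k=0$ holds because the iterates stay in $U_L$, and $k>K_n$ follows from $k=K_n$. Finally, Lemma A.1(d) gives $\sqrt n(\tilde\theta-\theta^0)=-S(\theta^0)/\sqrt n+o_p(1)$. $\square$

**Proof of Theorem 2.** We reveal extra information to the algorithm, while keeping a set of units whose uniforms remain exactly uniform on known windows.

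*Step 1: a homogeneous subpopulation.* By Assumption 2 and countable additivity, there are a set $\mathcal A$ with $\Pr(\zeta_i\in\mathcal A)=\pi>0$, a ball $\mathcal N'$ around $\theta^0$, and $\eta,\kappa\in(0,1)$ such that the following hold for $\zeta_i,\zeta_l\in\mathcal A$ and $\theta,\theta'\in\mathcal N'$.

- The representation in Assumption 2 holds for $u_i\in[c_i(\theta^0)-\eta,c_i(\theta^0)+\eta]\subset[0,1]$.
- $\|\partial_\theta c_i(\theta)\|\le1/\kappa$.
- All products $\partial_\theta c_i(\theta)^\top v_l(\theta')$ have one sign and modulus at least $\kappa$.

To obtain the last property, confine $\partial_\theta c_i$ and $v_i$ to small balls around fixed vectors with nonzero inner product.

*Step 2: a reference sequence and window widths.* Let $\vartheta_0=\theta^0$, and let $\vartheta_{j+1}$ be a point of $\theta^0+n^{-1}\mathbb Z^d$ nearest to $\vartheta_j-S(\vartheta_j)/n$. This map satisfies (A.5).

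Suppose $s_k\ge C_0B^2$ with $C_0\ge3$, so that $k+1\le K_n$. By Lemmas A.2 and A.1(c), there are $L,\Lambda$, not depending on $k$, $B$ or $C_0$, such that with probability at least $1-\varepsilon$ all $\vartheta_j$ lie in $U_L$ and
$$n\|\vartheta_{j+1}-\vartheta_j\|\le\Lambda4^{k-j}s_j\quad(j\le k),\qquad n\|\vartheta_{k+1}-\tilde\theta\|\le\Lambda\sqrt{s_k}.\tag{A.6}$$

For a small $\gamma\le\eta$, put
$$\rho_j=\gamma\,16^{-(k-j)}s_j^2/B^2,\qquad\tau_j=2^{-(k-j)-2}.$$
We choose $\gamma$ first and $C_0$ afterwards. For $j<k$ we have $B^2\le\sqrt{s_j}$ and $s_j\ge C_0^{2(k-j)}$. Hence, for $C_0$ large,
$$\tau_j^2\rho_{j+1}\ge s_j^{1/4},\qquad\kappa^{-1}\Lambda4^{k-j}s_j+\rho_{j+1}\le\rho_j\le s_j^2\qquad(j<k).\tag{A.7}$$
Let $W_i^j$ be the interval with centre $c_i(\vartheta_j)$ and half-width $\rho_j/n$.

*Step 3: the information.* We construct $\sigma$-fields $\mathcal G_j$ and sets $\mathcal L_j$ with two properties. First, $\mathcal G_j$ determines $\vartheta_j$, $\mathcal L_j$, the first $j$ rounds of the algorithm, and all $u_i$ with $i\notin\mathcal L_j$. Second, given $\mathcal G_j$, the $u_i$ with $i\in\mathcal L_j$ are independent and uniform on $W_i^j$.

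Start with $\mathcal L_0=\{i:\zeta_i\in\mathcal A,\ u_i\in W_i^0\}$. Reveal this set, the seed, all $\zeta_i$, and the uniforms outside $\mathcal L_0$.

The cuts of round $j+1$ are $\mathcal G_j$-measurable. For each $i\in\mathcal L_j$, add the cut $c_i(\vartheta_j)$, and answer all cuts. This determines $S(\vartheta_j)$ and hence $\vartheta_{j+1}$. It leaves the $u_i$ independent and uniform on known intervals $I_i\subset W_i^j$. Now reveal
$$\mathcal L_{j+1}=\{i\in\mathcal L_j:\ u_i\in W_i^{j+1}\subset I_i\}$$
and all uniforms outside it. If $\vartheta_{j+1}\notin U_L$, take $\mathcal L_{j+1}=\emptyset$. Both properties are preserved. Write $N_j=|\mathcal L_j|$.

*Step 4: the next reference point is unpredictable.* Given $\mathcal G_j$, the vector $S(\vartheta_j)$ equals a known vector plus $\sum_{l\in\mathcal L_j}v_l(\vartheta_j)\sigma_l$, where the $\sigma_l$ are independent fair bits. Let $\vartheta(\sigma)$ be the update before rounding.

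Suppose that $\sigma\ne\sigma'$ are ordered coordinatewise and both updates lie in $\mathcal N'$. By Step 1 and the mean value theorem, for $\zeta_i\in\mathcal A$,
$$|c_i(\vartheta(\sigma))-c_i(\vartheta(\sigma'))|\ge\kappa/n.$$
So the $\sigma$ for which $\vartheta(\sigma)\in\mathcal N'$ and $c_i(\vartheta(\sigma))$ lies in a given half-open interval of length $\kappa/n$ form an antichain. Rounding moves $c_i$ by $O(1/n)$. Therefore, for $x\ge1$ and any $\mathcal G_j$-measurable $q$,
$$\Pr\big(\vartheta_{j+1}\in U_L,\ n|c_i(\vartheta_{j+1})-q|\le x\mid\mathcal G_j\big)\le Cx/\sqrt{N_j}.\tag{A.8}$$
Here $C$ depends only on $\kappa$ and $d$. The same bound holds with $c_i$ replaced by the linear function $\theta\mapsto\partial_\theta c_i(\theta^0)^\top\theta$.

*Step 5: enough units survive.* The count $N_0$ is binomial with mean $2\pi\rho_0$, and $\rho_0\ge\gamma\sqrt n/\log^4n$. Thus $N_0\ge\pi\rho_0$ with probability tending to one.

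Fix $j<k$ and condition on $\mathcal G_j$, on the event $N_j\ge\pi\rho_j/2$. Call a lattice point $t\in U_L$ a *candidate* if $n\|t-\vartheta_j\|\le\Lambda4^{k-j}s_j$. Let $W_i(t)$ have centre $c_i(t)$ and half-width $\rho_{j+1}/n$. By (A.7), there are at most $Cs_j^{2d}$ candidates, and each has $W_i(t)\subset W_i^j$ for all $i\in\mathcal L_j$.

Call $i\in\mathcal L_j$ *clean for $t$* if $W_i(t)$ contains none of its at most $B+1$ cuts in this round. By (A.8) and Markov's inequality, the probability that $\vartheta_{j+1}$ is a candidate with more than $\tau_jN_j$ unclean units is at most
$$\frac{CB\rho_{j+1}}{\tau_j\sqrt{\rho_j}}\le C\sqrt\gamma\,2^{-(k-j)}.\tag{A.9}$$

For a fixed candidate $t$, the number of clean units with $u_i\in W_i(t)$ is binomial with success probability $\rho_{j+1}/\rho_j$. Apply Chernoff's inequality and (A.7) to every candidate with at least $(1-\tau_j)N_j$ clean units. Outside an event of probability
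$$Cs_j^{2d}\exp(-cs_j^{1/4}),\tag{A.10}$$
all these counts are at least $(1-\tau_j)^2N_j\rho_{j+1}/\rho_j$.

The units counted for $t=\vartheta_{j+1}$ belong to $\mathcal L_{j+1}$. So, on (A.6) and outside the two exceptional events,
$$N_{j+1}/\rho_{j+1}\ge(1-\tau_j)^2N_j/\rho_j.$$
Since $\prod_{j<k}(1-\tau_j)^2\ge1/2$, the condition $N_j\ge\pi\rho_j/2$ propagates to $j=k$. The bounds (A.9) sum to at most $C\sqrt\gamma$. The bounds (A.10) sum to at most $\varepsilon$ when $C_0$ is large.

*Step 6: conclusion.* The output $\theta_k$ is $\mathcal G_k$-measurable. On $N_k\ge\pi\rho_k/2$, the linear version of (A.8) gives
$$\Pr\big(\vartheta_{k+1}\in U_L,\ n\|\vartheta_{k+1}-\theta_k\|\le2\gamma s_k/B\mid\mathcal G_k\big)\le C\sqrt\gamma.$$
For $C_0\ge(\Lambda/\gamma)^2$, (A.6) gives $n\|\vartheta_{k+1}-\tilde\theta\|\le\gamma s_k/B$. Hence $n\|\theta_k-\tilde\theta\|\ge\gamma s_k/B$ with probability at least $1-3\varepsilon-C\sqrt\gamma$. Choosing $\gamma$ small and renaming $\varepsilon$ proves the theorem. $\square$

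**Proof of Corollary 1.** If the output after $k$ rounds is a numerical root, it is within $O_p(1/n)$ of $\tilde\theta$. Theorem 2 with $B=J\nu_n$ then forces $s_k=O(\nu_n^2)$. Taking logarithms twice gives necessity.

For sufficiency, run (1) up to the first $k$ with $s_k\le(1+\nu_n)^{1/(2d)}$. In one more round, call a cubic grid of $\lfloor\nu_n^{1/d}\rfloor^d$ points with mesh $1/n$, centred at $\hat\theta_k$. Return the point with the smallest $\|G_n\|$.

Passing to subsequences, we may suppose that $\nu_n$ is bounded or diverges. In the first case every grid point is within $O_p(1/n)$ of $\tilde\theta$. In the second, Theorem 1 shows that with probability tending to one some grid point is within $\sqrt d/n$ of $\tilde\theta$. By Lemma A.1(a), such points have $S=O_p(1)$. The whole grid lies within $O_p(n^{-1/2})$ of $\theta^0$, so the returned point is a numerical root. $\square$

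For Theorem 3, let $D(\theta,\theta')$ be the set of draws $(i,r)$ whose outcomes at $\theta$ and $\theta'$ differ.

**Lemma A.3.** *Under Assumptions 1 and 3, with probability tending to one the following hold for all $\theta,\theta'\in\Theta$ and $x\ge1$, where $s=n\|\theta-\theta'\|$.*

*(a) At most $C(x+\log n)$ draws satisfy $n|u_i^r-c_i(\theta)|\le x$.*

*(b) At most $C(x^2/s+\log n)$ of these also satisfy $n|c_i(\theta')-c_i(\theta)|\le x$.*

*(c) Both $\|e(\theta,\theta')\|$ and $\big\|\sum_{D(\theta,\theta')}v_iv_i^\top-\Sigma(n(\theta'-\theta))\big\|$ are at most*
$$C\big(\sqrt{s\log n}+\log n+n\|\theta-\theta^0\|^2+n\|\theta'-\theta^0\|^2\big).$$

*Proof.* For fixed arguments, each count or sum consists of bounded terms that are independent across units. The counts in (a) and (b) have means at most $Cx$ and $Cx^2/s$. The sums $S(\theta')-S(\theta)$ and $\sum_Dv_iv_i^\top$ have variances at most $Cs$. By Taylor's theorem, their means are $n(\theta'-\theta)$ and $\Sigma(n(\theta'-\theta))$, up to the last two terms in (c).

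Bernstein's inequality and a union bound prove the claims on a parameter grid of mesh $n^{-2}$, for integers $x\le2n$. Parts (a) and (b) extend to all arguments by enlarging $x$ by a constant; when $s\le1$, (b) follows from (a). Part (c) extends because, by (a), rounding to the grid changes $O(\log n)$ outcomes. $\square$

**Proof of Theorem 3.** Assumption 1(a) and (2) give $R\,\mathbb E[v_ia_i^\top]=I_d$, so Assumption 2 holds. Assumption 3 implies $\Pr(a_i^\top h=0)=0$ for $h\ne0$. Thus $\xi^\top\Sigma(h)\xi=0$ forces $\xi^\top v_i=0$ almost surely, and hence $\xi=0$. By compactness,
$$\xi^\top\Sigma(h)\xi\ge c\|h\|\,\|\xi\|^2.\tag{A.11}$$

We first prove that, for fixed $j\ge0$ and $\xi\ne0$,
$$\big|\mathbb Ee^{\mathrm i\xi^\top X_{j+1}}\big|\le\mathbb E\exp\{-\tfrac12\xi^\top\Sigma(X_j)\xi\}+o(1).\tag{A.12}$$
Below, $\ell_n$ is a power of $\log n$ that may change between occurrences, and $O(\cdot)$ bounds hold with probability tending to one.

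*Step 1: additional calls.* Let $\vartheta_l$ be the reference sequence from the proof of Theorem 2. Calls at $\vartheta_0,\dots,\vartheta_{j-1}$ determine $\vartheta_j$, and $n\|\vartheta_j-\tilde\theta\|=O_p(s_j)$.

Call $\theta_j$ *near* if $n\|\theta_j-\vartheta_j\|\le s_j\log^4n$, and *far* otherwise. If it is near, put $\theta^\circ=\theta_j$. If it is far, let $\theta^\circ$ be $\vartheta_j$ shifted by $s_j\log n/n$ in a fixed direction. With $\lambda=\log^2n$, define
$$\theta^+=\theta^\circ-S(\theta^\circ)/n,\qquad\theta^\lambda=\theta^\circ-\lambda S(\theta^\circ)/n,\qquad X^\circ=n(\theta^\circ-\tilde\theta)/s_j.$$
Any point outside $\Theta$ is replaced by $\theta^0$; this occurs with probability tending to zero.

Let $\mathcal H$ be generated by the observed data, the seed, and the calls at
$$\theta_0,\dots,\theta_j,\quad\vartheta_0,\dots,\vartheta_{j-1},\quad\theta^\circ,\quad\theta^\lambda.$$
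Each anchor is determined by the preceding information. So, given $\mathcal H$, the $u_i^r$ are independent and uniform on the intervals identified by these calls. Both $\theta^+$ and $\theta_{j+1}$ are $\mathcal H$-measurable.

Lemma A.3(c) gives $S(\theta^\circ)=s_jX^\circ+O(\ell_ns_{j+1})$, so $n\|\theta^+-\tilde\theta\|=O(\ell_ns_{j+1})$. A second application gives $n(\theta^+-\tilde\theta)=S(\theta^+)+o_p(s_{j+1})$.

Define $\bar S$ as $S(\theta^+)$ with each $c_i(\theta^+)$ replaced by
$$\bar c_i=(1-\lambda^{-1})c_i(\theta^\circ)+\lambda^{-1}c_i(\theta^\lambda).$$
Since $|\bar c_i-c_i(\theta^+)|=O(\ell_n/n)$ uniformly in $i$, Lemma A.3(a) gives $\bar S-S(\theta^+)=O(\ell_n)$. Therefore
$$X_{j+1}=n(\theta_{j+1}-\theta^+)/s_{j+1}+\bar S/s_{j+1}+o_p(1).\tag{A.13}$$

*Step 2: the conditional law of $\bar S$.* Let $D=D(\theta^\circ,\theta^\lambda)$. With the same $\mathcal H$-measurable signs in both sums,
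$$S(\theta^\lambda)-S(\theta^\circ)=\sum_D\pm v_i,\qquad\bar S-S(\theta^\circ)=\sum_D\pm v_i\chi_i^r,$$
where $\chi_i^r$ indicates that $u_i^r$ lies between $c_i(\theta^\circ)$ and $\bar c_i$. These indicators are conditionally independent. Call a draw in $D$ *clean* if no other anchor has its critical point strictly between $c_i(\theta^\circ)$ and $c_i(\theta^\lambda)$. For a clean draw, $\chi_i^r$ is Bernoulli with parameter $1/\lambda$.

By Theorem 2, with probability tending to one the anchors $\theta_l,\vartheta_l$ with $l<j$ are at distance at least $s_j^2/(n\log n)$ from $\theta^\circ$. Put $s=n\|\theta^\lambda-\theta^\circ\|=O(\ell_ns_j)$. Lemma A.3(b), with $x=C(1+s)$, shows that these anchors make only $O(\ell_n)$ draws unclean.

If $\theta_j$ is far, then $s=O(s_j\log^3n)$ and $n\|\theta_j-\theta^\circ\|\ge\tfrac12s_j\log^4n$. In that case $\theta_j$ makes a further $O(s/\log n+\log n)$ draws unclean. In either case, Lemma A.3(c) yields
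$$\frac1{\lambda s_j}\sum_{\text{clean}}v_iv_i^\top=\Sigma(X^\circ)+o_p(1+\|X^\circ\|).\tag{A.14}$$

Use $|1-p+pe^{\mathrm it}|\le\exp\{-p(1-p)(1-\cos t)\}$ for the clean draws, and bound the other factors by one. Since $s_{j+1}^2=s_j$, (A.11) and (A.14) give
$$\big|\mathbb E\big[e^{\mathrm i\xi^\top\bar S/s_{j+1}}\mid\mathcal H\big]\big|\le\exp\{-\tfrac12\xi^\top\Sigma(X^\circ)\xi\}+o_p(1).$$
If $\theta_j$ is near, then $X^\circ=X_j$. If it is far, then $\|X^\circ\|=\log n+O_p(1)$ and the right side is $o_p(1)$. Taking expectations and using (A.13) proves (A.12).

*Step 3: equality for Newton.* For (1), Theorem 1 shows that $X_j$ is tight, so $\theta_j$ is near with probability tending to one. Assumption 1(c) gives
$$n(\theta_{j+1}-\theta^+)=O_p\big(1+\|H_n(\theta_j)-H\|\,s_j\big).$$
For $j\ge1$ this is $O_p(1)$, since $s_j\le n^{1/4}$. For $j=0$ we need $H_n(\hat\theta_0)-H=o_p(n^{-1/4})$. This slight strengthening of Assumption 1(c) is a hypothesis of part (b) only. It holds in the setting of Proposition 1, whose proof gives $H_n-H=O_p(n^{-1/2})$ uniformly on $U_L$. Thus the first term in (A.13) is $o_p(1)$.

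By Step 2 and Lemma A.3(c),
$$\mathbb E[\bar S\mid\mathcal H]=\lambda^{-1}e(\theta^\circ,\theta^\lambda)+O(\ell_n)=O_p\big(\sqrt{s_j\log n/\lambda}+\ell_n\big)=o_p(s_{j+1}).$$
The conditional variance of $\bar S/s_{j+1}$ is $\Sigma(X_j)+o_p(1)$, and its independent summands are uniformly $O(1/s_{j+1})$. Expanding their characteristic functions gives
$$\mathbb Ee^{\mathrm i\xi^\top X_{j+1}}=\mathbb E\exp\{-\tfrac12\xi^\top\Sigma(X_j)\xi\}+o(1).$$
Part (b) follows by induction from $X_0\to_dZ_0$.

*Step 4: iteration of the bound.* Let $\varphi_j$ be the characteristic function of $Z_j$, which is positive for $j\ge1$. The case $j=0$ of (A.12) proves the first claim of (a) for $k=1$.

For each $\xi$, the function
$$h\mapsto\exp\{-\tfrac12\xi^\top\Sigma(h)\xi\}=\exp\big\{-\tfrac R2\mathbb E[(\xi^\top v_i)^2|a_i^\top h|]\big\}$$
is continuous and is a limit of products of Cauchy characteristic functions. It is therefore the characteristic function of a probability measure $\mu_\xi$. Suppose the claim holds for some $j\ge1$. By (A.12), Fubini's theorem and the reverse Fatou lemma,
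$$\limsup_n\big|\mathbb Ee^{\mathrm i\xi^\top X_{j+1}}\big|\le\int\limsup_n\big|\mathbb Ee^{\mathrm it^\top X_j}\big|\,\mu_\xi(dt)\le\int\varphi_j\,d\mu_\xi=\varphi_{j+1}(\xi).$$
This proves the first claim for all $k$.

For $0<p<2$, the moment bound follows from Fatou's lemma and the identity
$$\|x\|^p=c_{p,q}\int_{\mathbb R^q}(1-\cos t^\top x)\,\|t\|^{-q-p}\,dt,\qquad x\in\mathbb R^q.$$
For $p=2$, apply $x^2\ge2(1-\cos tx)/t^2$ to each coordinate of $AX_k$, let $n\to\infty$, and then let $t\to0$. $\square$
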